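# The Limit of Optimistic Active Exploration: Rényi Entropy and a Sharp Threshold for Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is rewarded for epistemic uncertainty eventually learns the system it controls. Where does it spend its time along the way, and could that time be spent better? We answer this for the OpAx algorithm of Sukhija et al. (2023) with a Matérn-$\nu$ Gaussian process model on a $d$-dimensional state-action space. In the Bayesian setting with a slowly growing confidence width, the visitation measure asymptotically maximizes the Rényi entropy of order $\alpha=d/(2\nu+d)$ among all visitation measures that the unknown system permits. The information collected then matches, including the leading constant, the best that an agent knowing the dynamics can achieve. These conclusions hold up to a sharp threshold of $n^{\alpha(1-\alpha)}$ for the squared width in episode $n$. Just beyond it, the agent chases hallucinated tail events and plays extreme actions at all but the last two steps of each episode. The width prescribed by frequentist theory lies beyond the threshold. For $\nu>d/2$, capping the reward restores optimality with that width.

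## 1 Introduction

Task-free exploration methods fall mostly into two families. The first rewards the uncertainty of a learned model (Pathak et al., 2019; Sekar et al., 2020; Buisson-Fenet et al., 2020). The second fixes an entropy and maximizes it over visitation distributions (Hazan et al., 2019; Zhang et al., 2021). A method of the second kind comes with a description of the data it will collect. A method of the first kind does not, since its reward changes after every episode.

OpAx (Sukhija et al., 2023) belongs to the first family. It starts from the goal of maximizing the total information about the dynamics and makes three approximations. It is greedy across episodes, it replaces the information in a trajectory by a sum of marginal terms, and it plans with optimistically hallucinated dynamics. Its guarantee says that the remaining uncertainty vanishes. This leaves open what the approximations cost and which data result from them. The question of this work is therefore: *which visitation distribution does OpAx approach, and is it the most informative one?*

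**Contributions** We show that rewarding the $p$-th power of the posterior standard deviation implicitly maximizes the Rényi entropy of order
$$q=1-\frac{p\nu}{2\nu+d},\qquad 0<p\le2 .$$
The reward of OpAx corresponds to $p=2$, and in this case its three approximations cost nothing to leading order. We also identify the limiting spatial profile of the uncertainty. These results allow unknown nonlinear dynamics, unbounded states and general policy classes.

We then determine how much optimism this limit tolerates. The threshold for the squared confidence width is $n^{q(1-\alpha)}$. Above it, OpAx can collect only an $O(T^{-\alpha}\sqrt{\log T})$ fraction of the optimal information, where $T$ is the horizon. To our knowledge, neither the limit nor the threshold has been described before.

## 2 Problem Setting

The system is
$$x_{t+1}=f^*(x_t,u_t)+w_t,\qquad w_t\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2I).$$
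Here $z=(x,u)\in\mathcal Z=\mathbb R^{d_x}\times\mathcal U$, the set $\mathcal U\subset\mathbb R^{d_u}$ is compact with positive volume, and $d=d_x+d_u$. Episodes start at a fixed $x_0$ and last $T\ge2$ steps.

Let $\Pi$ be any class of measurable policies $u_t=\pi(t,x_t)$ that contains the constant ones. An algorithm chooses $\pi_n\in\Pi$ from the past episodes. A *visit* is a pair $(n,t)$ with $0\le t<T$, and $z_{n,t}$ is its location.

Each coordinate of $f^*$ is modeled by an independent centered Gaussian process (GP) with the Matérn kernel
$$k(z-z')=(2\pi)^{-d}\!\int S(\omega)e^{i\omega\cdot(z-z')}d\omega,\qquad S(\omega)=A(\omega_0^2+|\omega|^2)^{-\nu-d/2},$$
where $\nu,\omega_0>0$ and $k(0)=1$. We write $\mu_n,\sigma_n$ for the posterior mean and standard deviation at the *start* of episode $n$. Two constants appear throughout:
$$\alpha=\frac d{2\nu+d},\qquad \kappa=(2\pi)^{-d}\int\frac{d\omega}{\sigma^{-2}+A^{-1}|\omega|^{2\nu+d}} .$$

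If $K_N$ is the kernel matrix of all visits in $N$ episodes, the information collected is
$$I_N=\tfrac{d_x}{2}\log\det(I+\sigma^{-2}K_N).$$
The occupancy measure of a policy and the empirical visitation measure, both of mass $T$, are
$$\xi^\pi=\sum_{t<T}\mathrm{Law}^\pi(z_t),\qquad \hat\xi_N=\frac1N\sum_{n\le N}\sum_{t<T}\delta_{z_{n,t}} .$$

### 2.1 Assumptions

**Assumption 1** (Growth). The function $f^*$ is continuous and $|f^*(x,u)|\le C(1+|x|)$.

**Assumption 2** (Calibration with exponent $b_0\ge0$). Almost surely,
$$\beta_n^{\rm cal}:=\sup_{|x|\le\log n,\ u\in\mathcal U}\frac{\|\mu_n(x,u)-f^*(x,u)\|_\infty}{\sigma_n(x,u)}\le n^{b_0/2+o(1)}.$$

In the *Bayesian setting*, $f^*$ is drawn from the GP prior. In the *frequentist setting*, its coordinates lie in the reproducing kernel Hilbert space (RKHS) of $k$.

**Lemma 1.** *For an algorithm that sees only the data, both assumptions hold in the frequentist setting with $b_0=\alpha$. In the Bayesian setting they hold for almost every $f^*$ with $b_0=0$, and eventually $\beta^{\rm cal}_n\le C\sqrt{\log n}$ for a deterministic $C$.*

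## 3 Exploration Objectives

### 3.1 Optimistic Planner

Fix $p\in(0,2]$ and a continuous, strictly increasing function $\varphi$ on $[0,1]$ with $\varphi(s)\sim s^{p/2}$ as $s\to0$. Put
$$\theta=p/2,\qquad q=1-\theta(1-\alpha)\in[\alpha,1).$$
The intrinsic reward is
$$r_n=r_n^\zeta=\min\{\varphi(\sigma_n^2),\ \varphi(1)\,n^{-\zeta}\},\qquad 0\le\zeta<1-q .$$
For $\zeta=0$ the cap is inactive. In episode $n$ the planner solves
$$\hat J_n=\sup_{\pi\in\Pi,\ \eta}\ \mathbb E\sum_{t<T}r_n(\hat z_t),\qquad \hat x_{t+1}=\mu_n(\hat z_t)+\beta_n\sigma_n(\hat z_t)\,\eta(t,\hat x_t)+w_t,\tag{1}$$
up to an error $n^{-2}$, and executes the resulting policy. The hallucinated control $\eta$ ranges over measurable maps into $[-1,1]^{d_x}$. If all policies in $\Pi$ are stationary, $\eta$ may be taken stationary too.

OpAx is the case $\zeta=0$, $\varphi(s)=\sigma^2\log(1+s/\sigma^2)$. Taking $\beta_n=0$ gives the mean planner. The uncertainty that remains accessible in the true system is
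$$J_n^*=\sup_{\pi\in\Pi}\int r_n\,d\xi^\pi .$$

### 3.2 Limiting Objective

Let $\mathcal C$ be the weakly closed convex hull of $\{\xi^\pi:\pi\in\Pi\}$. For $\xi\in\mathcal C$, let $\rho_\xi$ be the Lebesgue density of its absolutely continuous part, and set
$$\Phi_q(\xi)=\int\rho_\xi^{\,q}\,dz,\qquad \Phi_q^*=\sup_{\xi\in\mathcal C}\Phi_q(\xi).$$
The Rényi entropy of order $q$ of $\xi/T$ is $(1-q)^{-1}\log(T^{-q}\Phi_q(\xi))$, so it has the same maximizers as $\Phi_q$.

As motivation, suppose the samples were spread smoothly with density $n\rho$. One would then expect $\sigma_n^2\approx\kappa(n\rho)^{\alpha-1}$. The reward would be proportional to $\rho^{q-1}$, and hence to the gradient of $\Phi_q$. Adaptive samples need not be spread smoothly, and our proofs do not assume that they are. They use the following duality instead.

Let $\mathcal A$ be the set of continuous functions $a$ on $\mathbb R^d$ with polynomial growth, $\inf a>0$ and $\int a^{-q/(1-q)}dz<\infty$.

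**Lemma 2.** *The supremum $\Phi_q^*\in(0,\infty)$ is attained, and all maximizers have the same density $\rho_q^*$. Moreover,*
$$\int_{\{\rho_q^*>0\}}(\rho_q^*)^{q-1}\rho_\xi\,dz\le\Phi_q^*\quad\text{for all }\xi\in\mathcal C,\tag{2}$$
$$\Phi_q^*=\inf_{a\in\mathcal A}\Big\{q\max_{\xi\in\mathcal C}\int a\,d\xi+(1-q)\int a^{-q/(1-q)}dz\Big\}.\tag{3}$$

## 4 Theoretical Results

We first give benchmarks that no algorithm can beat, and then show that the planner (1) attains them. Appendix A contains the proofs.

**Theorem 1.** *Let Assumption 1 hold. For every algorithm, including one that knows $f^*$, almost surely*
$$\limsup_N\frac{I_N}{N^\alpha}\le I^*:=\frac{d_x\kappa}{2\alpha\sigma^2}\Phi_\alpha^*,\qquad \liminf_N N^{1-q}J_N^*\ge\kappa^{\theta}\Phi_q^* .$$

**Theorem 2** (Rényi limit). *Let Assumptions 1 and 2 hold. Run (1) with $0\le\beta_n\le n^{b/2+o(1)}$, where*
$$\max\{b,b_0\}<(1-\alpha)(q+\zeta).\tag{4}$$
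*Then almost surely:*

1. *Every weak limit point of $\hat\xi_N$ maximizes $\Phi_q$ over $\mathcal C$. In particular, its absolutely continuous part has density $\rho^*_q$.*
2. *$N^{1-\alpha}\sigma_N^2\to\kappa(\rho_q^*)^{\alpha-1}$ in measure with respect to $\rho_q^*\,dz$.*
3. *If $p=2$, then $I_N/N^\alpha\to I^*$.*
4. *If $\beta_n\ge\beta_n^{\rm cal}$ eventually, then $N^{1-q}J_N^*\to\kappa^\theta\Phi_q^*$.*

The logarithmic reward and the plain variance reward thus have the same limiting density. This agrees with the experiment in Appendix C of Sukhija et al. (2023). Rewarding the standard deviation leads instead to the order $(\nu+d)/(2\nu+d)$.

**Bayesian Setting** Here $b_0=0$. Parts 1–3 apply to unmodified OpAx for every $\nu>0$, with any constant or logarithmic width, and also to the mean planner. With $\beta_n=\log n$, part 4 applies as well. Without a cap, condition (4) reads $b<q(1-\alpha)$, and the next theorem shows that this exponent is sharp.

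By *exact planning* we mean that $\Pi$ contains all measurable policies $\pi(t,x)$ and that (1) is solved exactly. Define the set of extreme state-action pairs
$$\mathcal E=\{(x,u)\in\mathcal Z:\ f^*(x,u)\notin\operatorname{int}\operatorname{conv}f^*(x,\mathcal U)\}.$$

**Theorem 3** (Too much optimism). *In the Bayesian setting, use exact planning with $T\ge3$, $\zeta=0$ and $\beta_n=n^{b/2+o(1)}$, where*
$$q(1-\alpha)<b<1-\alpha .$$
*Almost surely, every point outside $\mathcal E$ has a neighborhood that is visited only finitely often at times $t\le T-3$. If $d_x=1$, every limit point $\xi$ of $\hat\xi_N$ satisfies the first bound below, and the second holds for $p=2$:*
$$\frac{\Phi_q(\xi)}{\Phi_q^*}\le C\,\frac{\sqrt{\log T}}{T^{q}},\qquad \limsup_N\frac{I_N}{I^*N^\alpha}\le C\,\frac{\sqrt{\log T}}{T^{\alpha}} .\tag{5}$$
*The constant $C$ may depend on $f^*$ but not on $T$.*

The mechanism is a competition between two sources of planned reward. Ordinary exploration earns about $n^{q-1}$ per episode. With probability about $n^{b/(1-\alpha)-1}$, however, the noise carries the state to a region where $\beta_n\sigma_n\gg1$. From there the planner can hallucinate a jump to unexplored states and earn a constant reward. Above the threshold this second source dominates, so the agent steers toward the tails.

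**Frequentist Setting** The standard width is of order $\sqrt{\gamma_n}=n^{\alpha/2+o(1)}$, where $\gamma_n$ is the maximum information gain on a bounded domain. With this width, the bound of Sukhija et al. (2023) tends to zero exactly when $\nu>d/2$.

**Theorem 4.** *Let $\nu>d/2$, $p=2$ and $\beta_n=n^{\alpha/2+o(1)}$.*

1. *With the cap $\zeta=1/2$, the conclusions of Theorem 2 hold for every $f^*$ in the RKHS.*
2. *Let $\zeta=0$, $d_x=d_u=1$, $\mathcal U=[-1,1]$ and $x_0=0$. For every $T\ge3$ there is a smooth, compactly supported $f^*$ on which exact planning satisfies (5) almost surely, with $C$ independent of $T$.*

Changing the reward is an alternative to capping it. For $p=1$, the standard width satisfies (4) with $\zeta=0$ whenever $\nu>d/\sqrt2$.

## 5 Related Work

Hallucinated controls are due to Curi et al. (2020). Comparing true and model trajectories by a Gaussian change of measure follows Kakade et al. (2020). Sukhija et al. (2023) combine these ideas to bound the remaining uncertainty by $O(\beta_NT^{3/2}\sqrt{\gamma_N/N})$. Sukhija et al. (2025) give guarantees for the mean planner with a standard deviation reward, and Flynn et al. (2026) treat unbounded states for posterior sampling. These works bound regret or sample complexity and do not identify a limiting design.

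In experiment design, the equivalence between maximal information and minimal worst-case variance is due to Kiefer and Wolfowitz (1960). Wynn (1970) proved that greedy variance maximization converges in finite dimension. Mutný et al. (2023) develop sequential design for known Markov chains and smooth convex objectives. Theorems 1 and 2 are a nonparametric counterpart in which the unknown function also determines the feasible designs.

For a fixed sampling density, the functional $\int\rho^\alpha$ comes from the eigenvalue asymptotics of Widom (1963), which Seeger et al. (2008) apply to information gain. The test function in Lemma 4 is an equivalent kernel in the sense of Silverman (1984). The determinant arguments build on Srinivas et al. (2012) and Vakili et al. (2021).

Zhang et al. (2021) propose Rényi entropy as an exploration objective. Nedergaard and Morales (2025) derive rewards that are powers of the occupancy from invariance principles. Gu et al. (2026) optimize a family of occupancy objectives in finite MDPs. In these works the objective is a design choice. Here it emerges from a learned uncertainty, and its order is set by the smoothness of the model.

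## 6 Conclusion

With a Matérn model and moderate optimism, uncertainty-driven exploration maximizes a Rényi entropy, and OpAx collects information at the optimal constant. Excess optimism changes the limit itself.

The results are asymptotic and give no convergence rates. Only the absolutely continuous part of the limit is shown to be unique. The negative results use unbounded states and time-dependent policies. They do not cover the critical exponent or $b\ge1-\alpha$, and the loss (5) is proved for scalar states.

## A Proofs

Except in the proof of Lemma 1, we condition on $f^*$. Constants $c,C>0$ may change from line to line. We write
$$v_n=\frac{n^{1-\alpha}\sigma_n^2}{\kappa},\qquad \Delta_n=\kappa^\theta n^{q-1},\qquad \langle y_n\rangle_N=\frac{\alpha}{N^\alpha}\sum_{n\le N}n^{\alpha-1}y_n .$$
Thus $\sigma_n^{p}/\Delta_n=v_n^\theta$ and $\langle1\rangle_N\to1$.

### A.1 Preliminaries and proof of Lemma 2

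By Assumption 1, $\max_t|x_{n,t}|\le C(1+\sum_t|w_{n,t}|)$ under every policy. These upper bounds are i.i.d. in $n$ and have Gaussian tails. This has three consequences.

- Moments of each order are uniformly bounded on $\mathcal C$. Hence $\mathcal C$ is weakly compact, and $\xi\mapsto\int a\,d\xi$ is continuous on it for continuous $a$ of polynomial growth.
- Almost surely, each moment of $\hat\xi_N$ is bounded in $N$.
- Almost surely, for large $N$, all states of the first $N$ episodes satisfy $|x|\le\log N$.

For a fixed such $a$, the martingale differences $D_n=\sum_ta(z_{n,t})-\int a\,d\xi^{\pi_n}$ have bounded variance. So $\sum_n D_n/n$ converges almost surely, and Kronecker's lemma gives
$$\frac1N\sum_{n\le N}D_n\to0,\qquad\langle D_n\rangle_N\to0.\tag{6}$$
Applying the first limit to a countable determining family shows that all limit points of $\hat\xi_N$ lie in $\mathcal C$.

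We also use the conditional Borel–Cantelli lemma (Freedman, 1973). For uniformly bounded, nonnegative, adapted $Y_n$, the series $\sum Y_n$ and $\sum\mathbb E[Y_n\mid\mathcal F_{n-1}]$ almost surely converge or diverge together. If they diverge, the ratio of their partial sums tends to one.

*Proof of Lemma 2.* Let $L(\xi,a)=q\int a\,d\xi+(1-q)\int a^{-q/(1-q)}dz$. We claim that $\Phi_q(\xi)=\inf_{a\in\mathcal A}L(\xi,a)$. Young's inequality gives $\Phi_q(\xi)\le L(\xi,a)$.

For the converse, take $a_0=(1+|z|)^r\in\mathcal A$ with $r$ large. Let $a^*=\rho_\xi^{q-1}$, redefined as zero on a null set carrying the singular part of $\xi$. Let $a_j$ be $a^*$ clipped to $[a_0/j,ja_0]$. It lies between $a_0$ and the pointwise minimizer $a^*$, so the integrand of $L(\xi,a_j)$ is dominated by that of $L(\xi,a_0)$. Hence $L(\xi,a_j)\to\Phi_q(\xi)$. By Lusin's theorem, $a_j/a_0$ is a $(\xi+dz)$-almost everywhere limit of continuous functions with values in $[1/j,j]$. Dominated convergence proves the claim.

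Thus $\Phi_q$ is finite and upper semicontinuous on $\mathcal C$, and it attains its maximum. The function $L$ is continuous and affine on the compact convex set $\mathcal C$, and convex on the convex set $\mathcal A$. Under these conditions the maximum and infimum commute (Fan, 1953), which is (3).

A uniform mixture of constant policies shows that $\Phi_q^*>0$. Strict concavity of $s^q$ gives uniqueness of the density $\rho^*=\rho_q^*$. Finally, the quotient
$$s^{-1}\big[((1-s)\rho^*+s\rho_\xi)^q-(\rho^*)^q\big]$$
has nonpositive integral and is nonnegative where $\rho^*=0$. Elsewhere it increases to $q(\rho^*)^{q-1}(\rho_\xi-\rho^*)$ as $s\downarrow0$. Monotone convergence gives (2). ∎

### A.2 Posterior variance under arbitrary designs

For a finite set $\mathcal V$ of visits, let $K_{\mathcal V}$ be its kernel matrix and $s_n=\sum_{t:(n,t)\in\mathcal V}\sigma_n^2(z_{n,t})$. Then
$$\sum_n\log(1+\sigma^{-2}s_n)\le\log\det(I+\sigma^{-2}K_{\mathcal V}).\tag{7}$$
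Indeed, the right side equals $\sum_n\log\det(I+\sigma^{-2}\Sigma_n)$, where $\Sigma_n$ is the posterior covariance at the episode-$n$ points of $\mathcal V$ given its earlier points. We have $\operatorname{tr}\Sigma_n\ge s_n$, and $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$. Taking all visits and using $\log\det(I+X)\le\operatorname{tr}X$ also gives
$$I_N\le\frac{d_x}{2\sigma^2}\sum_{n\le N}\sum_t\sigma_n^2(z_{n,t})=\frac{d_x\kappa N^\alpha}{2\alpha\sigma^2}\Big\langle\sum_tv_n(z_{n,t})\Big\rangle_N .\tag{8}$$

**Lemma 3.** *Fix $\ell\le1$. Any $m$ visits in a cube $Q$ of side $\ell$ satisfy $\sum\sigma_n^2(z_{n,t})\le Cm^\alpha$ and, uniformly as $m\to\infty$,*
$$\sum\sigma_n^2(z_{n,t})\le(1+o(1))\,\frac\kappa\alpha\,|Q|^{1-\alpha}m^\alpha.\tag{9}$$
*Moreover, almost surely, for large $N$ and all $\tau>0$,*
$$\#\{(n,t):n\le N,\ \sigma_n^2(z_{n,t})>\tau\}\le C\tau^{-1/(1-\alpha)}(\log N)^{d_x}.\tag{10}$$

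*Proof.* Let $\chi$ be a smooth even cutoff, equal to one near zero and supported in $(-\delta,\delta)^d$. Split $k=k_1+k_2$ with $k_1=k\chi$. The Matérn kernel is smooth away from zero with exponentially decaying derivatives, so $k_2$ is a Schwartz function. Therefore $\hat k_1=S-\hat k_2\sim A|\omega|^{-2\nu-d}$ at infinity.

On $[-\ell,\ell]^d$, the function $k_1$ agrees with its periodization of period $L=\ell+\delta$, whose Fourier coefficients are $L^{-d}\hat k_1(2\pi j/L)$. On the same set, $k_2$ agrees with a smooth even function of period $4\ell$, whose coefficients decay faster than any power. Together these give $k(z)=\sum_jc_je^{i\omega_j\cdot z}$ on $[-\ell,\ell]^d$, with real summable $c_j$.

Hence $K_{\mathcal V}\preceq\sum_j|c_j|e_je_j^*$ for vectors with $|e_j|^2=m$. Subadditivity of $\log\det(I+\cdot)$ gives
$$\log\det(I+\sigma^{-2}K_{\mathcal V})\le\sum_j\log(1+\sigma^{-2}m|c_j|).$$
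The terms from $k_2$ contribute $o(m^\alpha)$. By integral comparison, those from $k_1$ are asymptotic to
$$\frac{L^d}{(2\pi)^d}\int\log\Big(1+\frac{mA}{\sigma^2L^d|\omega|^{2\nu+d}}\Big)d\omega=\frac{\kappa}{\alpha\sigma^2}L^{d(1-\alpha)}m^\alpha .$$
For the equality, scaling shows that the integral is proportional to $(m/L^d)^\alpha$, and differentiating in $m$ identifies the constant.

Since $s_n\le T$, inequality (7) now gives the bound $Cm^\alpha$. Applied to the visits with $\sigma_n^2>\tau$, this bound shows that a unit cube contains at most $C\tau^{-1/(1-\alpha)}$ of them. This proves (10). After removing those visits, $s_n\le T\tau$, and so $s_n\le(1+C\tau)\sigma^2\log(1+\sigma^{-2}s_n)$. Apply (7) again, let $m\to\infty$, and then let $\tau,\delta\to0$. This gives (9). ∎

Lower bounds on the variance come from the identity
$$\sigma_n^{-2}(z)=\min\Big\{\|g\|_k^2+\sigma^{-2}\sum_{i<n}\sum_tg(z_{i,t})^2:\ g(z)=1\Big\},\tag{11}$$
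where $\|g\|_k^2=(2\pi)^{-d}\int|\hat g|^2/S$. It expresses that $\sigma_n(z)$ is the norm of evaluation at $z$ for the displayed quadratic form.

**Lemma 4.** *Suppose $\hat\xi_N\to\xi$ along a subsequence, and let $\psi\ge0$ be bounded and upper semicontinuous. Along that subsequence,*
$$\limsup\Big\langle\sum_t(\psi v_n)(z_{n,t})\Big\rangle_N\le\int\psi\rho_\xi^\alpha\,dz.\tag{12}$$
*If $\psi$ has compact support, then also*
$$\limsup\int\frac{\psi}{v_N}\,dz\le\int\psi\rho_\xi^{1-\alpha}dz.\tag{13}$$

*Proof.* Shift the dyadic grids so that all cube boundaries are $\xi$-null. For a grid cube $Q$, inequality (9) gives
$$\limsup\Big\langle\sum_t(1_Qv_n)(z_{n,t})\Big\rangle_N\le|Q|^{1-\alpha}\xi(Q)^\alpha.$$
Distant unit cubes contribute at most $C\sum_Q\hat\xi_N(Q)^\alpha$. By the moment bounds, this is small uniformly in $N$.

Next define $G$ by $\hat G=\kappa^{-1}(\sigma^{-2}+A^{-1}|\omega|^{2\nu+d})^{-1}$. Then $G(0)=1$, and the numbers
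$$E_0=\sigma^{-2}\|G\|_2^2,\qquad E_1=(2\pi)^{-d}A^{-1}\int|\hat G|^2|\omega|^{2\nu+d}d\omega$$
satisfy $E_0+E_1=1/\kappa$.

Take $\lambda>\xi(Q)/|Q|$ and $h=(N\lambda)^{-1/(2\nu+d)}$. Insert $g=G((\cdot-z)/h)$ in (11) and integrate over $z\in Q$. We have $\|g\|_k^2\sim h^{-2\nu}E_1$, and $G(\cdot/h)^2$ is an approximate identity after normalization. Therefore
$$\int_Q\sigma_N^{-2}dz\le(1+o(1))|Q|\big(h^{-2\nu}E_1+N\lambda h^dE_0\big)=(1+o(1))\frac{|Q|(N\lambda)^{1-\alpha}}{\kappa}.$$
It follows that $\limsup\int_Qv_N^{-1}dz\le|Q|^\alpha\xi(Q)^{1-\alpha}$.

On each grid cube $Q$ of side $\ell$, put $\rho_\ell=\xi(Q)/|Q|$ and $\psi_\ell=\sup_Q\psi$. Summing the cube bounds gives (12) and (13) with $\psi_\ell,\rho_\ell$ on the right. As $\ell\to0$, we have $\psi_\ell\to\psi$ and $\rho_\ell\to\rho_\xi$ almost everywhere. By Hölder's inequality and the moment bounds, $\rho_\ell^\alpha$ and $\rho_\ell^{1-\alpha}$ are uniformly integrable and tight. Vitali's theorem completes the proof. ∎

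**Lemma 5.** *Write $\rho^*=\rho_q^*$. For every algorithm and every $\zeta\in[0,1-q)$, almost surely*
$$\liminf_n\Delta_n^{-1}\int r_n^\zeta\rho^*dz\ge\Phi_q^*.$$
*If this sequence converges to $\Phi_q^*$, then $v_n\to(\rho^*)^{\alpha-1}$ in $\rho^*dz$-measure.*

*Proof.* On $\{\rho^*>0\}$, put $d\Lambda=(\rho^*)^qdz$ and $y_n=(\rho^*)^{1-q}r_n^\zeta/\Delta_n$. Then $\Lambda$ has mass $\Phi_q^*$, and the sequence in the lemma is $\int y_n\,d\Lambda$.

For every $\epsilon>0$ we have $\varphi(s)^{-1/\theta}\le(1+\epsilon)/s+C_\epsilon$. Since $\zeta/\theta<1-\alpha$, it follows that, uniformly in $z$,
$$(r_n^\zeta/\Delta_n)^{-1/\theta}\le(1+\epsilon)/v_n+o(1).$$
Let $K$ be a compact set on which $\rho^*$ is positive and continuous. Apply (13) with $\psi=1_K(\rho^*)^{q+\alpha-1}$ along convergent subsequences. Using $s^{1-\alpha}\le\alpha+(1-\alpha)s$ and (2), we obtain
$$\limsup_n\int_Ky_n^{-1/\theta}d\Lambda\le\sup_{\xi\in\mathcal C}\int(\rho_\xi/\rho^*)^{1-\alpha}d\Lambda\le\Phi_q^* .$$
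The convex function $H(y)=y+\theta y^{-1/\theta}-1-\theta$ is nonnegative and vanishes only at $y=1$. Thus
$$0\le\int_KH(y_n)\,d\Lambda\le\int y_n\,d\Lambda+\theta\Phi_q^*-(1+\theta)\Lambda(K)+o(1).$$
By Lusin's theorem, $\Lambda(K)$ can be made arbitrarily close to $\Phi_q^*$. This proves the lower bound.

If $\int y_nd\Lambda\to\Phi_q^*$, the same inequality gives $y_n\to1$ in measure. Where $r_n^\zeta/\Delta_n$ stays bounded, the cap is eventually inactive and $r_n^\zeta/\Delta_n\sim v_n^\theta$. The second claim follows. ∎

### A.3 Proofs of Theorem 1 and Lemma 1

*Proof of Theorem 1.* The first bound follows from (8) and (12) with $\psi=1$. For the second, $r_n$ is bounded and continuous, so $J_n^*=\max_{\xi\in\mathcal C}\int r_nd\xi\ge\int r_n\rho_q^*dz$. Now apply Lemma 5. ∎

*Proof of Lemma 1.* RKHS functions are bounded and continuous. By Abbasi-Yadkori (2012, Theorem 3.11), for each coordinate $j$, with probability at least $1-\delta$ and for all $n$ and $z$,
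$$|\mu_{n,j}(z)-f^*_j(z)|\le\Big(\|f_j^*\|_k+\sqrt{\log\det(I+\sigma^{-2}K_{n-1})+2\log(1/\delta)}\Big)\sigma_n(z).$$
The log-determinant is $O(n^\alpha)$ by Theorem 1. Letting $\delta\to0$ gives $b_0=\alpha$.

GP paths are continuous, and their suprema over unit cubes have uniformly Gaussian tails. Hence $|f^*(z)|=O(\sqrt{\log(2+|z|)})$ almost surely. Given the data, $(f_j^*-\mu_{n,j})/\sigma_n$ is a centered Gaussian process with unit variance. Taking $g=k(\cdot-z)$ in (11) gives $\sigma_n^{-2}\le Cn$. So the canonical metric of this process is at most $C\sqrt n\,|z-z'|^{\min(\nu,1)/2}$. Dudley's bound and Gaussian concentration give $\beta^{\rm cal}_n\le C\sqrt{\log n}$ with probability at least $1-n^{-2}$. The Borel–Cantelli lemma and Fubini's theorem finish the proof. ∎

### A.4 Proof of Theorem 2

Fix $b'$ strictly between the two sides of (4), and let $B_n=\{z:\sigma_n^2(z)>n^{-b'}\}$.

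**Lemma 6.** *For any $\pi$ and $\eta$, let $P,P'$ be the true and hallucinated trajectory laws, in either order. Almost surely, for large $n$ and uniformly over $\pi$, $\eta$ and rewards $0\le r\le M$,*
$$\mathbb E_{P'}\sum_tr(z_t)\le(1+o(1))\,\mathbb E_P\sum_tr(z_t)+2TM\big(P(\exists t:z_t\in B_n)+n^{-2}\big).$$

*Proof.* Stop at the first $t<T$ at which $z_t\in B_n$ or the residual $|x_t-f^*(z_{t-1})|$ exceeds $(\log n)^{2/3}$. Before stopping, Assumption 1 gives $|x_t|\le\log n$. The two drifts then differ by at most
$$\sqrt{d_x}\,(\beta_n+\beta_n^{\rm cal})\,n^{-b'/2}\le n^{-\epsilon}$$
for some $\epsilon>0$.

Under either law, stopping through a large residual therefore has probability at most $n^{-2}$. On all other paths, up to the stopping time or the horizon, the ratio of the Gaussian likelihoods is $\exp(O(n^{-\epsilon}\log n))$. Apply this ratio to the reward on unstopped paths and to the probability of stopping in $B_n$. On stopped paths, bound the total reward by $TM$. ∎

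**Step 1: the planned value is large.** Since $q+\zeta<1$, we have $\theta b'<1-q$. Choose $\zeta'$ with $\max\{\zeta,\theta b'\}<\zeta'<1-q$. Define the nonincreasing sequence
$$\underline J_n=\sup_{\pi\in\Pi}\int r_n^{\zeta'}d\xi^\pi .$$
Apply Lemma 6 to $r_n^{\zeta'}\le r_n$, with $P$ the hallucinated law for $\eta=0$ and $M=\varphi(1)n^{-\zeta'}$. On $B_n$ we have $r_n\ge cn^{-\max\{\zeta,\theta b'\}}$. So $P$ hits $B_n$ with probability at most $Cn^{\max\{\zeta,\theta b'\}}\hat J_n$. Together with Lemma 5, this gives
$$\Phi_q^*-o(1)\le\underline J_n/\Delta_n\le(1+o(1))\,\hat J_n/\Delta_n+o(1).\tag{14}$$

**Step 2: the planned value is realized.** Lemma 6 in the other order yields
$$\hat J_n\le(1+o(1))\int r_n\,d\xi^{\pi_n}+Cn^{-\zeta}\xi^{\pi_n}(B_n)+Cn^{-2}.$$
By (10), at most $N^{b'/(1-\alpha)+o(1)}$ visits with $n\le N$ have $z_{n,t}\in B_n$. Since $b'/(1-\alpha)<q+\zeta$, summing over dyadic blocks gives
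$$\sum_nn^{-q-\zeta}\,\#\{t:z_{n,t}\in B_n\}<\infty.$$
By conditional Borel–Cantelli, $\sum_nn^{-q-\zeta}\xi^{\pi_n}(B_n)<\infty$ as well. Kronecker's lemma then gives $\langle n^{-\zeta}\xi^{\pi_n}(B_n)/\Delta_n\rangle_N\to0$.

The variables $n^{\alpha-q}\sum_tr_n(z_{n,t})$ are bounded because $q\ge\alpha$. By (14) and the preceding estimates, the sum of their conditional means diverges. So these means can be replaced by the realized values, at the cost of a factor $1+o(1)$.

For fixed $\tau$, the visits with $\sigma_n^2>\tau$ contribute $o(1)$ to the average, by (10). On the other visits, $r_n/\Delta_n\le(1+\epsilon)v_n^\theta$, where $\epsilon\to0$ with $\tau$. Hence
$$\Phi_q^*-o(1)\le\langle\hat J_n/\Delta_n\rangle_N\le(1+o(1))\Big\langle\sum_tv_n^\theta(z_{n,t})\Big\rangle_N+o(1).\tag{15}$$

**Step 3: only an entropy maximizer can realize it.** Let $\hat\xi_N\to\xi$ along a subsequence. Take $a$ from a fixed minimizing sequence for (3). Young's inequality gives
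$$v^\theta\le\theta\,a^{-(1-\theta)/\theta}v+(1-\theta)a,\qquad a^{-(1-\theta)/\theta}\rho^\alpha\le\frac\alpha q\rho^q+\Big(1-\frac\alpha q\Big)a^{-q/(1-q)}.$$
The second inequality uses $(q-\alpha)/(1-q)=(1-\theta)/\theta$. By (12) and (6),
$$\begin{aligned}\limsup\Big\langle\sum_tv_n^\theta(z_{n,t})\Big\rangle_N&\le\theta\int a^{-(1-\theta)/\theta}\rho_\xi^\alpha\,dz+(1-\theta)\max_{\xi'\in\mathcal C}\int a\,d\xi'\\&\le\frac{\theta\alpha}q\Phi_q(\xi)+\frac{1-\theta}q\Big[q\max_{\xi'\in\mathcal C}\int a\,d\xi'+(1-q)\int a^{-q/(1-q)}dz\Big].\end{aligned}$$
Taking the infimum over $a$ and using (15), we find
$$\Phi_q^*\le\frac{\theta\alpha}q\,\Phi_q(\xi)+\frac{1-\theta}q\,\Phi_q^* .$$
Since $\theta\alpha+1-\theta=q$, this forces $\Phi_q(\xi)=\Phi_q^*$ and proves part 1. It also shows that both averages in (15) converge to $\Phi_q^*$ along the full sequence.

**Step 4: the remaining claims.** By (14) and Step 3,
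$$\sum_{n\le N}n^{\alpha-q}\underline J_n\sim\kappa^\theta\Phi_q^*N^\alpha/\alpha.$$
Monotonicity of $\underline J_n$ then gives
$$\underline J_N\sum_{(1-\epsilon)N<n\le N}n^{\alpha-q}\le(1+o(1))\,\kappa^\theta\Phi_q^*N^\alpha\,\frac{1-(1-\epsilon)^\alpha}{\alpha}.$$
Letting $\epsilon\to0$ shows that $\limsup\underline J_N/\Delta_N\le\Phi_q^*$. Since $\underline J_N\ge\int r_N^{\zeta'}\rho_q^*dz$, Lemma 5 gives part 2.

For $p=2$, inequalities (7) and (10) show that (8) is an equality up to a factor $1+o(1)$. Its average tends to $\Phi_\alpha^*$ by Step 3, which gives part 3.

If $\beta_n\ge\beta_n^{\rm cal}$, then for every $\pi$ some $\eta$ reproduces the true drift on $\{|x|\le\log n\}$. Hence $J_n^*\le\hat J_n+O(n^{-2})$. The monotonicity argument applies to $J_n^*$, and with Theorem 1 it gives part 4. ∎

### A.5 Proofs of Theorems 3 and 4

Part 1 of Theorem 4 follows from Theorem 2 and Lemma 1. Indeed, $\alpha<1/2$ implies both $1/2<1-\alpha$ and $\alpha<(1-\alpha)(\alpha+1/2)$.

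In the two negative results we have
$$q(1-\alpha)<b<1-\alpha,\qquad b_0<1-\alpha,\qquad \sup_u|f^*(x,u)|=o(|x|).$$
Let $\mathsf n$ be the noise density. Suppressing the episode index, the Bellman equations of (1) are $V_T=0$ and
$$W_t(m)=\int V_t(y)\,\mathsf n(y-m)\,dy,\qquad V_t(x)=\max_{u,\eta}\big\{r_n(x,u)+W_{t+1}\big(\mu_n(x,u)+\beta_n\sigma_n(x,u)\eta\big)\big\}.$$
Note that $0\le V_{t+1}\le V_t\le T\varphi(1)$. All state laws after time zero are equivalent to Lebesgue measure. So, almost surely, every executed action attains the Bellman maximum.

Fix $q'$ with $q<q'<b/(1-\alpha)$, and put $\lambda_n=n^{(q+q')/2-1}$.

**Lemma 7.** *Almost surely, the following hold for large $n$, uniformly on each bounded set.*

1. *$r_n=o(\lambda_n)$, and every hallucinated drift is within $n^{-\epsilon}$ of $f^*$, for some $\epsilon>0$.*
2. *$W_t\ge\lambda_n$ for $t\le T-2$.*

*Proof.* (1) It suffices to show that $\sigma_n^2\le n^{\alpha-1+o(1)}$ on bounded sets. Fix a noninteger $\nu'<\nu$ and put $h=n^{-1/(2\nu+d)}$.

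By Sobolev embedding, a function with $\|g\|_k\le1$ differs from its Taylor polynomial by at most $Ch^{\nu'}$ on a cube of side $h$. So the features $k(\cdot-z)$ of such a cube lie within $Ch^{\nu'}$ of a subspace of bounded dimension. Splitting the kernel matrix along this subspace gives, for $m\le n$ points in the cube,
$$\log\det(I+\sigma^{-2}K)\le C(\log n+mh^{2\nu'}).$$

Under every policy, the density of $x_{T-1}$ is bounded below on a given ball. By Chernoff's bound and Borel–Cantelli, each state grid cube of side $h$ in that ball eventually receives $m\ge cnh^{d_x}$ last-step visits before episode $n$. These lie in $O(h^{-d_u})$ state-action cubes. By (7), their average variance at the time of the visit is at most
$$C\Big(\frac{\log n}{nh^d}+h^{2\nu'}\Big)\le Ch^{2\nu'}.$$
The last action of an episode maximizes the variance, and variances decrease over episodes. Each of these state cubes therefore contains a point $x'$ with $\max_u\sigma_n(x',u)\le Ch^{\nu'}$.

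Given $z=(x,u)$ with $x$ in the ball, the rescaled minimizer $g$ of (11) satisfies $\|g\|_k\le1$, $|g|\le\sigma_n$ and $g(z)=\sigma_n(z)$. We use local polynomial reproduction (Wendland, 2005, Theorem 3.14). For a set of fill distance $O(h)$ in a ball, it provides weights of absolute sum at most two, supported within $O(h)$ of $x$, that reproduce the value at $x$ of all polynomials of a fixed degree. Applying these weights to $g(\cdot,u)$ at the points $x'$ gives $\sigma_n(z)\le Ch^{\nu'}$. Let $\nu'\uparrow\nu$.

(2) Put $L_n=\sigma\sqrt{2(1-q')\log n}$. Sublinear growth gives $\max_t|x_t|\le(1+\epsilon)\max_t|w_t|+C_\epsilon$ for every $\epsilon>0$. By Chernoff's bound and Borel–Cantelli, at most $n^{q'+o(1)}$ visits before episode $n$ have $|x|\ge L_n$.

Let $D$ be a unit ball of states centered at distance $L_n+2$ from the origin. Let $G$ be a smooth function supported in the unit ball with $G(0)=1$. Using $G((\cdot-z)/h)$ in (11) with $h=n^{-q'/(2\nu+d)}$ gives
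$$\int_{D\times\mathcal U}\sigma_n^{-2}dz\le C\big(h^{-2\nu}+n^{q'+o(1)}h^d\big)=n^{q'(1-\alpha)+o(1)}.$$
By Markov's inequality, $\beta_n\sigma_n\ge n^{\epsilon}$ on at least half of $D\times\mathcal U$, for some $\epsilon>0$.

From such a pair, a suitable $\eta$ produces a drift of norm at least $n^\epsilon$. With probability at least $1/2$, the next state is then at distance more than one from all data. There $\sigma_n^{-2}\le\|G\|_k^2$ by (11). Hence $V_{T-2}\ge c$ on at least half of $D$. For bounded $m$, this gives $W_t(m)\ge W_{T-2}(m)\ge n^{q'-1-o(1)}$. ∎

We need one more inequality. Suppose $|m_i|\le F$ for $i\le l$, and the ball $B(m,\delta)$ lies in $\operatorname{conv}\{m_1,\dots,m_l\}$. For each $y$, some $i$ satisfies $y\cdot(m_i-m)\ge\delta|y|$. Thus
$$\mathsf n(y-m)\le e^{(F^2/2-\delta|y|)/\sigma^2}\sum_i\mathsf n(y-m_i).\tag{16}$$

*Proof of Theorem 3.* We show by backward induction that, for $1\le t\le T-1$ and every $R$,
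$$\sup_{|y|\le R}V_t(y)=o\Big(\lambda_n+\inf_{|m|\le R}W_t(m)\Big).\tag{17}$$
First note that (17) implies
$$W_t(m)=o\Big(\lambda_n+\sum_iW_t(m_i)\Big),\tag{18}$$
uniformly over the configurations in (16) with fixed $l,F,\delta$. To see this, split the integral at a large radius $R$, use (17) inside and (16) outside, and let $R\to\infty$ after $n\to\infty$.

For $t=T-1$, claim (17) follows from Lemma 7. Suppose it holds at $t+1$. Choose $F_0$ bounding all hallucinated drifts from $\{|y|\le R\}$ for large $n$.

The range of a GP path is almost surely dense in $\mathbb R^{d_x}$. Indeed, its values at equally spaced states form a stationary Gaussian sequence with vanishing correlations, which is ergodic. So there are finitely many pairs $(y_i,u_i)$ with $B(0,F_0+2)\subset\operatorname{conv}\{f^*(y_i,u_i)\}$. For $y_i'$ in small fixed balls around $y_i$ and large $n$, we then have $B(0,F_0+1)\subset\operatorname{conv}\{\mu_n(y_i',u_i)\}$.

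Since $W_{t+1}(\mu_n(y_i',u_i))\le V_t(y_i')$, claim (18) at $t+1$ gives
$$\sup_{|y|\le R}V_t(y)\le o(\lambda_n)+\sup_{|m|\le F_0}W_{t+1}(m)=o\Big(\lambda_n+\sum_iV_t(y_i')\Big).$$
Average over the $y_i'$. Each average of $V_t$ over a fixed ball is at most $C\inf_{|m|\le R}W_t(m)$, which proves (17).

Now let $t\le T-3$ and $(x,u)\notin\mathcal E$. Then $f^*(x,u)$ is interior to the convex hull of finitely many points $f^*(x,u_i)$. For $(x',u')$ near $(x,u)$ and large $n$, every hallucinated drift $m$ at $(x',u')$ satisfies $B(m,\delta)\subset\operatorname{conv}\{\mu_n(x',u_i)\}$ for a fixed $\delta>0$. By (18) and Lemma 7, the value of action $u'$ is
$$o(\lambda_n+V_t(x'))=o(V_t(x')).$$
So this action is eventually never chosen, which is the first claim. In particular, every limit point satisfies $\xi(\mathcal Z\setminus\mathcal E)\le2$.

Let $d_x=1$. By Fubini's theorem, the set $\{(x,u,u'):f^*(x,u)=f^*(x,u')\}$ is almost surely null. For almost every $x$, all level sets of $f^*(x,\cdot)$ are therefore null, and so $\mathcal E$ is null. It remains to derive (5), for which we only use
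$$\int\rho_\xi\,dz\le3.\tag{19}$$

Since $|x_{t+1}|\le|x_t|/2+C+|w_t|$, the states have Gaussian tails uniformly in $t$ and $\pi$. Thus $\xi(|x|>L)\le CTe^{-cL^2}$, with constants independent of $T$. Hölder's inequality on $\{|x|\le C\sqrt{\log T}\}$ and on the unit shells outside it gives $\Phi_q(\xi)\le C\sqrt{\log T}$.

A uniform mixture of constant policies has density at least $cT$ on $\{|x|\le1\}\times\mathcal U$. So $\Phi_q^*\ge cT^q$, which proves the first bound in (5). The second follows from (8) and (12). ∎

*Proof of Theorem 4, part 2.* Choose $R_0$ with $\Pr(|w|>R_0-1)\le1/(2T)$. Let $f^*(x,u)=u\chi(x)$, where $\chi$ is smooth and compactly supported, $0\le\chi\le1$, and $\chi=1$ on $[-R_0,R_0]$. This is the restriction to $\mathcal Z$ of a smooth compactly supported function, so it lies in the RKHS.

Fix $1\le t\le T-2$ and $R\ge R_0$, and put
$$M_s=\max_{|m|\le1}W_s(m),\qquad O_s=\max_{|m|\le1}\int_{|y|>R}V_s(y)\,\mathsf n(y-m)\,dy .$$
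For bounded $m,m'$ with $|m-m'|\le n^{-\epsilon}$, truncating at $|y|\le\log n$ shows that $W_s(m)\le(1+o(1))W_s(m')+n^{-2}$. Lemma 7 gives $M_t\ge\lambda_n$, and hence, for $t-1\le s\le T-1$,
$$V_s\le M_{s+1}+o(M_t)\ \text{ on }[-R,R],\qquad V_s\ge M_{s+1}-o(M_t)\ \text{ on }[-R_0,R_0].\tag{20}$$

The upper bound gives $M_s\le M_{s+1}+O_t+o(M_t)$ for $s\ge t$. Summing over $s$ yields $O_t\ge(1/T-o(1))M_t$. The lower bound, used at the maximizer in $O_t$, gives
$$M_t\ge\Big(1-\frac1{2T}\Big)M_{t+1}+O_t-o(M_t).$$
Since $M_{t+1}\le M_t$, these imply $M_{t+1}\le(1-\frac1{2T}+o(1))M_t$.

Fix $\delta>0$ and apply (16) with $m_i=\pm1$. For $R$ and then $n$ large enough, every $|m|\le1-\delta$ satisfies
$$W_t(m)\le M_{t+1}+o(M_t)+Ce^{-\delta R/\sigma^2}M_t\le\Big(1-\frac1{4T}\Big)M_t .$$
By (20) with $s=t-1$, no action $|u|\le1-2\delta$ is then optimal at time $t-1$ in a state $|x|\le R_0$.

The absolutely continuous part of a limit point thus comes only from the last two steps and from $\{|x|>R_0\}$. The latter set has mass at most $1/2$, so (19) holds. Since $|f^*|\le1$ for every $T$, the derivation of (5) from (19) applies with constants independent of $T$. ∎
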